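\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}{\bar s}
\newcommand{\mm}{\mathsf m}

\begin{document}
\title[Nonnegative Vintage Capital]{Optimal Investment with Nonnegative Vintage Capital:\\ Sharp Regularity of the Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the vintage capital model studied by Faggian, Gozzi and Kort, capital must be nonnegative at every age, but the theory is developed without this constraint. We determine how much of it survives when the constraint is kept. We assume a finite maximal age, a positive discount rate, a concave revenue with Lipschitz derivative, and strongly convex investment costs. A Maximum Principle holds, and there is exactly one equilibrium distribution, determined by a scalar equation.

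Regularity, however, is lost. Suppose that marginal costs are Lipschitz in investment and that the price of machines is Lipschitz in age. Then the value function is differentiable on the positive cone of $L^2$, and the best H\"older exponent of its gradient takes only three values. It is $1/3$ if the oldest machines have a positive price, $1/2$ if they do not but capital is sold from some initial state, and $1$ if capital is never sold. In the first case, which includes the numerical example of those authors, the exponent cannot be improved on any open set. Moreover, in the weak norm used by the unconstrained theory, the value function is then discontinuous at every strictly positive state, and every nonzero equilibrium is unstable, even if the constraint is slack there. If the rate of sales is bounded, differentiability itself can fail on a dense set.

\bigskip
\noindent\textit{Key words}: Vintage Capital; State Constraints; Value Function; H\"older Regularity; Maximum Principle; Equilibrium Distributions.

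\bigskip
\noindent\textit{Journal of Economic Literature}: C61, C62, E22
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A stock of capital cannot be negative. When capital is a function of age, this requirement confines the state to a cone with empty interior in $L^2$. The usual remedy is to solve the problem without the constraint and to check the solution afterwards. Faggian, Gozzi and Kort \cite{FGK} take this route for optimal investment with vintage capital. For the relaxed problem they prove a Maximum Principle and reduce the equilibrium distribution to a scalar equation. Under further hypotheses they work with a value function whose gradient is Lipschitz on a weak state space $V'$, and they give stability criteria in the norm of $V'$. Their Remark 4.13 suggests that the theory could be extended to state constraints.

This paper establishes how far such an extension can go for their investment model. The maximal age $\bs$ is finite, the discount rate is positive, revenues are concave with Lipschitz derivative, and costs are strongly convex (Assumptions \ref{A1}). We call costs \emph{smooth} if the marginal cost of investing in existing vintages is Lipschitz in the amount invested, and its value at zero, the price $q(s)$ of a machine of age $s$, is Lipschitz in $s$ (Assumptions \ref{A2}). Let $W$ be the value function of the constrained problem.

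The following parts of the theory carry over:
\begin{itemize}
\item[(a)] a Maximum Principle is necessary and sufficient for optimality (Theorem \ref{MP});
\item[(b)] there is exactly one equilibrium distribution, and it is found from a scalar equation (Theorem \ref{EQ});
\item[(c)] for smooth costs, $W$ is differentiable on the positive cone of $L^2$, its gradient is the co-state, and the closed loop equation has a unique solution (Theorem \ref{DIFF}).
\end{itemize}

The main results are the limits to any further improvement:
\begin{itemize}
\item[(d)] for smooth costs, the best H\"older exponent of $W'$ is $1/3$ if $q(\bs)>0$, it is $1/2$ if $q(\bs)\le0$ and some optimal plan sells capital, and it is $1$ if no optimal plan does (Theorem \ref{MAIN});
\item[(e)] for smooth costs with $q(\bs)>0$, the co-state leaves the space $V$ of \cite{FGK}, and the a posteriori check of the constraint succeeds only on a nowhere dense set of initial states (Corollary \ref{COR});
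\item[(f)] if the rate of sales is bounded, $W$ can fail to be differentiable on a dense set (Proposition \ref{KINK});
\item[(g)] $W$ is weakly sequentially continuous at a state exactly when the optimal plan would be feasible without the inherited capital, and an equilibrium at which any capital is sold is unstable in $V'$ (Theorems \ref{WEAK} and \ref{UNST}).
\end{itemize}
Items (d), (e) and (g) hold for all data satisfying their hypotheses, not only for selected examples.

The two exponents have different origins. A cohort that is being sold off early in its life reaches zero with zero speed. A small stock $k$ then lasts for a time of order $\sqrt k$, and its marginal value is about $\sqrt k$ below its price. This gives $1/2$. But at every date there are also cohorts with an arbitrarily short remaining life $\varepsilon$, and they can sell only an amount of order $\varepsilon$ before being scrapped. Adding that much capital to an empty cohort lowers its marginal value from about $q(\bs)$ to about zero. On an age interval of length $\varepsilon$, this moves the state by $\varepsilon^{3/2}$ and the co-state by $\varepsilon^{1/2}$, which gives $1/3$. For the matching upper bound we show that market power, which couples all cohorts, adds nothing worse: marginal revenue is Lipschitz in the initial state.

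We do not treat $\bs=+\infty$, uniqueness for a Hamilton--Jacobi--Bellman (HJB) equation, or convergence to equilibrium for nonlinear revenues.

Section \ref{S2} describes the model and Section \ref{S3} the problem of a single cohort. Section \ref{S4} contains the Maximum Principle and the equilibrium, and Section \ref{S5} the regularity results. Section \ref{S6} returns to the linear-quadratic costs of \cite{FGK}. Proofs for Sections \ref{S3}--\ref{S5} are in the Appendix.

\subsection{Literature Review}

On the economic side, the model with investment in machines of all ages is due to Barucci and Gozzi \cite{BG1,BG2}, who take revenue to be linear. Feichtinger et al.\ \cite{FHKV} add market power. Equilibrium distributions for general concave revenues are computed, for the relaxed problem, in \cite{Fa07,FGK}.

On the mathematical side, the regular solutions of the HJB equation used in \cite{FGK} come from Faggian and Gozzi \cite{FG}. The closest work with state constraints is Faggian \cite{Fa08}, which follows Cannarsa and Di Blasio \cite{CD}. It treats a finite horizon and identifies the value function with a weak solution of the HJB equation, obtained as a limit of regular ones. Calvia, Federico and Gozzi \cite{CFG} study positivity constraints in Banach lattices through an auxiliary problem with an explicit solution. See \cite{survey} for a recent survey. In finite dimension, Rinc\'on-Zapatero and Santos \cite{RS} prove differentiability of concave value functions without interiority assumptions. Cannarsa, Capuani and Cardaliaguet \cite{CCC} obtain semiconcavity with a square-root modulus up to the boundary of the constraint. The exponent $1/2$ is therefore a known finite-dimensional phenomenon.

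Several of our tools are classical. Replacing a concave revenue by a supporting price path goes back to Lucas and Prescott \cite{LP}. Formula \eqref{prem} is of the type found in production planning \cite{MH} and in isotonic regression \cite{BBBB}. The comparison argument is that of Topkis \cite{To}.

To our knowledge, the new contributions are: (1) differentiability and optimal feedbacks for the constrained vintage capital problem; (2) the exponent $1/3$ and the classification in (d); (3) the proof that the topology of $V'$ cannot be retained.

\section{The vintage capital model with a state constraint}\label{S2}

Let $H=L^2(0,\bs)$ and let $H_+$ be its cone of nonnegative functions. The stock $K(t,s)$ of machines of age $s$ at time $t$ obeys
\begin{equation}\label{state}
\partial_tK+\partial_sK+\mu K=u_1,\qquad K(t,0)=u_0(t),\qquad K(0,\cdot)=x .
\end{equation}
Here $u_0$ is investment in new machines and $u_1$ is investment in existing ones. Controls $u=(u_0,u_1)$ belong to the Hilbert space $\mathcal U$ with norm
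\[
\|u\|_\lambda^2=\int_0^\infty e^{-\lambda t}\big(|u_0(t)|^2+\|u_1(t)\|_H^2\big)\,dt .
\]

The machines with birth date $b=t-s>-\bs$ form \emph{cohort $b$}, which enters the problem at age $a=\max\{-b,0\}$. Its stock $K_b(\sigma)=K(b+\sigma,\sigma)$ and its investment $w_b(\sigma)=u_1(b+\sigma,\sigma)$ satisfy $K_b'=-\mu K_b+w_b$. The initial value $K_b(a)$ is $x(a)$ if $b<0$ and $u_0(b)$ if $b>0$. This defines $K\in C([0,\infty);H)$, and for a constant $N$,
\begin{equation}\label{est}
\|K(t)\|_H\le\|x\|_H\one_{\{t<\bs\}}+N\Big(\int_{(t-\bs)^+}^t\big(|u_0|^2+\|u_1\|_H^2\big)\Big)^{1/2}.
\end{equation}

A control is \emph{admissible at $x\in H_+$} if $K(t)\in H_+$ for all $t$. Equivalently, $K_b\ge0$ for a.e.\ $b$. With output $Q(t)=\int_0^{\bs}\alpha(s)K(t,s)\,ds$, the payoff is
\[
I(x,u)=\int_0^\infty e^{-\lambda t}\Big[R(Q(t))-C_0(u_0(t))-\int_0^{\bs}c_1(s,u_1(t,s))\,ds\Big]dt .
\]
The value function $W(x)$ is the supremum of $I(x,u)$ over admissible controls. Dropping the constraint gives the \emph{relaxed problem} of \cite{FGK}. We say that a control \emph{sells capital} if $u_1<0$ on a set of positive measure.

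\subsection{Revenues and costs}

The first set of assumptions holds throughout. We fix a constant $L\ge1$.

\begin{ass}\label{A1}
\begin{itemize}
\item[($i$)] $\bs,\lambda,\mu\in(0,\infty)$, and $\alpha\in L^\infty(0,\bs)$ is nonnegative. The revenue $R:\R\to\R$ is concave and $R'$ is $L$-Lipschitz.
\item[($ii$)] $C_0$ and $c_1(s,\cdot)$ are convex and lower semicontinuous, take values in $\R\cup\{+\infty\}$, and vanish at $0$. The function $c_1$ is Borel. The convex conjugates $C_0^*$ and $c_1^*(s,\cdot)$ have $L$-Lipschitz derivatives, denoted by $\phi_0$ and $\phi(s,\cdot)$.
\item[($iii$)] There is a bounded Borel function $q$ with $\phi(s,q(s))=0$, that is, $q(s)$ is a subgradient of $c_1(s,\cdot)$ at $0$.
\end{itemize}
\end{ass}

The condition on the conjugates says that the costs are $(1/L)$-strongly convex. Admissibility forces $u_0\ge0$, so in the constrained problem we redefine $C_0=+\infty$ on $(-\infty,0)$. This preserves ($ii$) and makes $\phi_0\ge0$.

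\begin{ass}[Smooth costs]\label{A2}
For every $s$, the function $c_1(s,\cdot)$ is finite and has an $L$-Lipschitz derivative. The price $q$ is Lipschitz on $[0,\bs]$.
\end{ass}

The linear-quadratic costs $q_1(s)u+\beta_1(s)u^2$, type (A) in \cite{FGK}, are smooth if $q_1$ is Lipschitz and $\beta_1$ lies between two positive constants. Adding a bound $|u|\le M$ gives type (B), which satisfies only Assumptions \ref{A1}. Type (C) forbids sales, so the constraint is then automatic. Unlike \cite[Assumptions 2.2]{FGK}, we require neither $\alpha\in H^1$ nor $\alpha(\bs)=0$.

\section{The theoretical framework}\label{S3}

\subsection{Notation}

We set $\nu=\lambda+\mu$. The norm and inner product of $H$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ is the norm of $L^1(0,\bs)$. The letter $N$ denotes constants that depend only on the data, and subscripts show any further dependence.

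Let $V=\{\varphi\in H^1(0,\bs):\varphi(\bs)=0\}$. Its dual $V'$ is the state space of \cite{FGK}. The embedding $H\subset V'$ is compact, so weak convergence in $H$ implies convergence in $V'$.

A \emph{supergradient} of $W$ at $x$ is a $g\in H$ with $W(\tilde x)\le W(x)+\langle g,\tilde x-x\rangle$ for all $\tilde x\in H_+$. We call $W$ \emph{differentiable} at $x\in H_+$ if there is $W'(x)\in H$ such that
\[
W(\tilde x)=W(x)+\langle W'(x),\tilde x-x\rangle+o(\|\tilde x-x\|)\qquad\text{as }\tilde x\to x\text{ in }H_+ .
\]
The vector $W'(x)$ is unique because $H_+$ spans $H$.

\subsection{The problem of a single cohort}

Fix an age $a\in[0,\bs)$ and a \emph{rental} $f\in L^1(0,\bs)$. A \emph{path} is a pair $(\kappa,w)$ with $w\in L^2(a,\bs)$ and $\kappa'=-\mu\kappa+w$. It is admissible if $\kappa\ge0$, and its payoff is
\[
j_{a,f}(\kappa,w)=\int_a^{\bs}e^{-\lambda(\sigma-a)}\big[f(\sigma)\kappa(\sigma)-c_1(\sigma,w(\sigma))\big]d\sigma .
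\]
An \emph{old cohort} with stock $k\ge0$ maximizes $j_{a,f}$ over admissible paths with $\kappa(a)=k$, and we write $v(a,k,f)$ for its value. A \emph{new cohort} has $a=0$ and maximizes $j_{0,f}(\kappa,w)-C_0(\kappa(0))$ over all admissible paths. Define
\begin{equation}\label{zG}
\begin{gathered}
z(\sigma)=\int_\sigma^{\bs}e^{-\nu(r-\sigma)}f(r)\,dr,\qquad
\Gamma(\sigma)=e^{-\nu\sigma}\big(q(\sigma)-z(\sigma)\big),\\
\psi(\sigma,\theta)=e^{\mu\sigma}\phi\big(\sigma,z(\sigma)+e^{\nu\sigma}\theta\big).
\end{gathered}
\end{equation}
Thus $z$ is the value of keeping a machine until it is scrapped, and $\Gamma$ measures the gain from selling it instead. The function $\psi(\sigma,\cdot)$ is nondecreasing and vanishes at $\Gamma(\sigma)$. For smooth costs, its difference quotients lie in $[1/L,\Lambda]$, where $\Lambda=Le^{(\mu+\nu)\bs}$.

\begin{defi}
Let $\mathcal M_a$ be the set of nonincreasing, right-continuous functions $m:[a,\bs]\to[0,\infty)$ with $m(\bs)=0$. The \emph{co-state} associated with $m$ is $\zeta(\sigma)=z(\sigma)+e^{\nu\sigma}m(\sigma)$. We call $m$ a \emph{multiplier} of an admissible path if
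\[
w(\sigma)=\phi(\sigma,\zeta(\sigma))\ \text{ a.e.},\qquad\int_{(a,\bs]}\kappa\,dm=0,
\]
and, for a new cohort, also $\kappa(0)=\phi_0(\zeta(0))$.
\end{defi}

The restriction of a multiplier to $[a',\bs]$ is a multiplier for the old cohort of age $a'$ with stock $\kappa(a')$.

\begin{lemma}\label{L1}
Each cohort problem has a unique solution, and the following hold.
\begin{itemize}
\item[$(i)$] An admissible path is the solution if and only if it has a multiplier. For an old cohort, $\zeta(a)$ is then a supergradient of $v(a,\cdot,f)$ at $k$. Some multiplier satisfies $m\le\sup_{[a,\bs]}\Gamma^+$. In particular, its co-state, the control $w$, and the purchase $\kappa(0)$ of a new cohort are bounded by $N(1+\|f\|_1)$.
\item[$(ii)$] If $f\le\tilde f$ and, for old cohorts, $k\le\tilde k$, the optimal stocks satisfy $\kappa\le\tilde\kappa$. For old cohorts with $f=\tilde f$, also $\tilde\kappa\le\kappa+\tilde k-k$.
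\item[$(iii)$] The optimal $w$ of an old cohort, extended by zero, is a continuous $H$-valued function of $(a,k,f)$. The optimal $(\kappa(0),w)\in\R\times H$ of a new cohort is Lipschitz in $f$.
\end{itemize}
\end{lemma}

For smooth costs the initial multiplier is explicit. It is the least constant premium at which the cohort never runs out of capital:
\begin{equation}\label{prem}
\mm(a,k,f)=\min\Big\{\theta\ge0:\ e^{\mu a}k+\int_a^r\psi(\sigma,\theta)\,d\sigma\ge0\ \text{ for all }r\in[a,\bs]\Big\}.
\end{equation}
We put $Z(a,k,f)=z(a)+e^{\nu a}\mm(a,k,f)$.

\begin{lemma}\label{L2}
Let Assumptions \ref{A2} hold.
\begin{itemize}
\item[$(i)$] The multiplier is unique, and $\zeta(a)=Z(a,\kappa(a),f)$.
\item[$(ii)$] $Z$ is nonincreasing in $k$, $Z(a,0,f)\ge q(a)$, and
\[
|Z(a,k,f)-Z(a,k,\tilde f)|\le N\|f-\tilde f\|_1 .
\]
\item[$(iii)$] If $|f|\le\rho$ and $\delta=|k-\tilde k|$, then
\[
|Z(a,k,f)-Z(a,\tilde k,f)|\le N_\rho\Big(\sqrt\delta+\min\Big\{q(\bs)^+,\frac{\delta}{\bs-a}\Big\}\Big).
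\]
\end{itemize}
\end{lemma}

\section{Optimal paths and equilibrium points}\label{S4}

This section uses only Assumptions \ref{A1}.

\subsection{Maximum Principle}

\begin{theo}\label{MP}
For every $x\in H_+$ there is a unique optimal control. An admissible control is optimal if and only if, with $p=R'(Q)$, the path $(K_b,w_b)$ has a multiplier for the rental $\sigma\mapsto\alpha(\sigma)p(b+\sigma)$ for a.e.\ $b$. Here cohort $b$ is old if $b<0$ and new if $b>0$.
\end{theo}

Writing $m_b$ for the multipliers, the conditions include $u_0(t)=\phi_0(\zeta(t,0))$ and $u_1(t,s)=\phi(s,\zeta(t,s))$, where
\begin{equation}\label{costate}
\zeta(t,s)=\int_s^{\bs}e^{-\nu(\sigma-s)}\alpha(\sigma)p(t+\sigma-s)\,d\sigma+e^{\nu s}m_{t-s}(s).
\end{equation}
The first term is the co-state of \cite{FGK}.

Let $p_x=R'(Q)$ be the marginal revenue along the optimal trajectory from $x$. It is continuous in time. Let $f_{x,b}(\sigma)=\alpha(\sigma)p_x(b+\sigma)$, set equal to zero if $b+\sigma<0$. By Bellman's principle, $p_{K(t)}=p_x(t+\cdot)$ along that trajectory.

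\begin{prop}\label{LIP}
Let $(u,K)$ and $(\tilde u,\tilde K)$ be optimal at $x$ and $\tilde x$.
\begin{itemize}
\item[$(i)$] $|p_x|$ and $|u_1|$ are bounded by $N(1+\|x\|_1)$.
\item[$(ii)$] For $t\le T$,
\[
|p_x(t)-p_{\tilde x}(t)|\le N_T\|x-\tilde x\|_1,\qquad\|K(t)-\tilde K(t)\|\le N_T\|x-\tilde x\| .
\]
\item[$(iii)$] If $g\in H$ and $g(a)$ is a supergradient of $v(a,\cdot,f_{x,-a})$ at $x(a)$ for a.e.\ $a$, then $g$ is a supergradient of $W$ at $x$. A bounded $g$ of this kind exists.
\end{itemize}
\end{prop}

\subsection{Equilibrium points}

An \emph{equilibrium distribution} is a state $\bar x\in H_+$ whose optimal trajectory is constant. For $\eta\in\R$, let $F(\eta)\in H_+$ be the optimal stock of a new cohort with rental $\eta\alpha$. The next result is the constrained version of \cite[Theorem 5.5]{FGK}.

\begin{theo}\label{EQ}
The equation $\eta=R'(\langle\alpha,F(\eta)\rangle)$ has exactly one real solution $\bar\eta$, and $\bar x=F(\bar\eta)$ is the only equilibrium distribution.
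\end{theo}

\section{Regularity of the value function}\label{S5}

\subsection{Co-state and optimal feedback}

Let $k_0(f)$ denote the optimal purchase $\kappa(0)$ of a new cohort with rental $f$.

\begin{theo}\label{DIFF}
Let Assumptions \ref{A2} hold. Then $W$ is differentiable on $H_+$, and
\begin{equation}\label{grad}
W'(x)(a)=Z(a,x(a),f_{x,-a})\quad\text{for a.e. }a .
\end{equation}
If $\|x\|_1,\|\tilde x\|_1\le\rho$, then
\begin{equation}\label{mod}
\|W'(x)-W'(\tilde x)\|\le N_\rho\Big(\|x-\tilde x\|^{1/2}+\big(q(\bs)^+\big)^{2/3}\|x-\tilde x\|^{1/3}\Big).
\end{equation}
Along an optimal trajectory, the co-state \eqref{costate} satisfies $\zeta(t,\cdot)=W'(K(t))$. The optimal control is the only admissible control that solves the closed loop equation
\begin{equation}\label{CLE}
u_1(t,s)=\phi\big(s,W'(K(t))(s)\big),\qquad u_0(t)=k_0(f_{K(t),0})\qquad\text{a.e.}
\end{equation}
\end{theo}

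\subsection{The exact H\"older exponent}

\begin{theo}\label{MAIN}
Let Assumptions \ref{A2} hold. There is a largest $\gamma\in(0,1]$ such that $W'$ is $\gamma$-H\"older continuous on bounded subsets of $H_+$. Exactly one of the following cases occurs.
\begin{itemize}
\item[$(i)$] $q(\bs)>0$. Then $\gamma=1/3$. Moreover, suppose that $x$ vanishes near $\bs$ or, more generally, that $W'(x)$ exceeds a positive constant near $\bs$. Then there are $c>0$ and states $x_n\to x$, $x_n\ne x$, with
\[
\|W'(x_n)-W'(x)\|\ge c\,\|x_n-x\|^{1/3}.
\]
In particular, no exponent above $1/3$ holds on any nonempty relatively open subset of $H_+$.
\item[$(ii)$] $q(\bs)\le0$, and the optimal control at some state sells capital. Then $\gamma=1/2$.
\item[$(iii)$] No optimal control sells capital. Then $\gamma=1$.
\end{itemize}
The feedback $x\mapsto\phi(\cdot,W'(x))$ has the same exponent.
\end{theo}

All three cases occur. Case $(i)$ is illustrated in Section \ref{S6}. For $R(Q)=Q$, $\alpha\equiv1$ and $q(s)=q_0(\bs-s)$, the proof shows that $(ii)$ holds if $q_0>1$ and $(iii)$ holds if $q_0=0$.

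\begin{cor}\label{COR}
Let Assumptions \ref{A2} hold and let $q(\bs)>0$.
\begin{itemize}
\item[$(i)$] If $x\in H_+$ vanishes near $\bs$, no supergradient of $W$ at $x$ belongs to $V$.
\item[$(ii)$] The states from which the optimal trajectory of the relaxed problem stays nonnegative form a nowhere dense subset of $H_+$.
\end{itemize}
\end{cor}

Hence the co-state inclusion \cite[Theorem 4.6]{FGK} cannot be extended with co-states in $V$. Part $(ii)$ does not prevent the a posteriori check from succeeding at particular states, such as a positive equilibrium.

\subsection{Bounded rate of sales}

Costs of type (B) give a relaxed value function with Lipschitz gradient \cite[Remark 5.13]{FGK}. Under the constraint they can destroy differentiability.

\begin{prop}\label{KINK}
Let $c_1(s,u)=q(s)u+\beta u^2$ for $|u|\le M$ and $c_1(s,u)=+\infty$ otherwise, where $\beta,M>0$, $q$ is continuous on $[0,\bs]$ and $q(\bs)>2\beta M$. For every $x$ in a dense subset of $H_+$ there is $\xi$ with $x\pm\xi\in H_+$ such that $t\mapsto W(x+t\xi)$ is not differentiable at $0$.
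\end{prop}

\subsection{Continuity and stability in $V'$}

The first part of each of the next two theorems needs only Assumptions \ref{A1}.

\begin{theo}\label{WEAK}
Let $u$ be optimal at $x\in H_+$. Then $W:H_+\to\R$ is weakly sequentially continuous at $x$ if and only if $u$ is admissible at the state $0$. If it is not, $W$ is also discontinuous at $x$ in the norm of $V'$.

Under Assumptions \ref{A2} with $q(\bs)>0$, this discontinuity occurs at every $x$ that does not vanish a.e.\ near $\bs$.
\end{theo}

\begin{theo}\label{UNST}
Suppose that the optimal control at the equilibrium $\bar x$ sells capital. Then there are $h,\varepsilon>0$ and states $x_n\in H_+$, bounded in $H$, whose optimal trajectories $K_n$ satisfy
\[
|x_n-\bar x|_{V'}\to0,\qquad|K_n(h)-\bar x|_{V'}\ge\varepsilon .
\]
Thus $\bar x$ is not stable in the sense of \cite[Definition 4.14]{FGK}.

Under Assumptions \ref{A2} with $q(\bs)>0$, the hypothesis holds whenever $\bar x\ne0$.
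\end{theo}

\begin{rem}
The instability concerns the norm of $V'$, and the constraint alone suffices to produce it. Let $R$ be linear. In the relaxed problem the optimal control does not depend on the state, so the equilibrium is stable in $V'$. In the constrained problem $\bar x$ is reached by time $\bs$ from every state, and it is stable in $H$ by Proposition \ref{LIP}$(ii)$. Theorem \ref{UNST} applies nonetheless.
\end{rem}

\section{The linear-quadratic case}\label{S6}

As in \cite[Section 6]{FGK}, let $\alpha>0$ be constant and let
\[
q(s)=q_0e^{-\varrho s},\qquad c_1(s,u)=q(s)u+\beta u^2,\qquad C_0(u)=q_0u+\beta u^2\quad(u\ge0),
\]
with $q_0,\varrho,\beta>0$. These costs are smooth and $q(\bs)>0$. So the exponent is $1/3$ for all values of the parameters and every revenue allowed by Assumptions \ref{A1}.

The function $F$ can be written down. For the rental $\eta\alpha$ we have
\[
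\Gamma'(\sigma)=e^{-\nu\sigma}\big(\eta\alpha-(\nu+\varrho)q(\sigma)\big).
\]
Hence $\Gamma$ decreases up to some age $s_1\in[0,\bs]$ and increases afterwards. For $\theta\ge\Gamma(s_1)^+$ and $\sigma<\bs$, set $m^\theta(\sigma)=\max\{\theta,\Gamma(\min\{\sigma,s_1\})\}$ and
\[
Y^\theta(s)=\frac1{2\beta}\Big[(\theta-\Gamma(0))^++\int_0^se^{(\mu+\nu)\sigma}\big(m^\theta(\sigma)-\Gamma(\sigma)\big)d\sigma\Big].
\]

\begin{prop}
Let $\theta$ be the least number such that $\theta\ge\Gamma(s_1)^+$ and $Y^\theta(\bs)\ge0$. Then $F(\eta)(s)=e^{-\mu s}Y^\theta(s)$.
\end{prop}

\begin{proof}
The number exists because $Y^\theta(\bs)$ is continuous in $\theta$ and tends to $+\infty$. The function $Y^\theta$ starts from a nonnegative value and is first nondecreasing, then nonincreasing. So $Y^\theta\ge0$. On $[0,\bs)$, $m^\theta$ decreases only on an initial interval where $m^\theta=\Gamma$, and there $Y^\theta=0$.

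At $\bs$ the multiplier jumps from $\theta$ to $0$, so we need $\theta\,Y^\theta(\bs)=0$. If $\theta>\Gamma(s_1)^+$, this follows from minimality. If $\theta=\Gamma(s_1)>0$, then $Y^\theta$ vanishes on $[0,s_1]$ and is nonincreasing afterwards, so $Y^\theta(\bs)=0$. The case $\theta=0$ is trivial. Thus $m^\theta$ is a multiplier and Lemma \ref{L1}$(i)$ applies.
\end{proof}

Take $\eta=\bar\eta$. If $\theta<\Gamma(0)$, the firm holds no machines below a certain age. If $\theta>0$, then $W'(\bar x)(s)\to e^{\nu\bs}\theta$ as $s\to\bs$, so the lower bound in Theorem \ref{MAIN}$(i)$ holds at the equilibrium itself.

The numerical example of \cite{FGK} has $\alpha=3$, $\mu=0.2$, $\lambda=0.1$, $\bs=10$, $q_0=5$ and $R'(0)=1$. If $\bar x$ were zero, we would have $\bar\eta=1$ and $z(0)=10(1-e^{-3})>q_0$. Buying a few new machines and keeping them would then be profitable, which is a contradiction. By Theorem \ref{UNST}, the equilibrium of that example is unstable in $V'$ once the constraint is imposed, although it is strictly positive \cite[Figure 1]{FGK}.

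\appendix

\section{Proofs of Section \ref{S3}}

For a path we write $Y=e^{\mu\sigma}\kappa$, so that $Y'=e^{\mu\sigma}w$.

\medskip\noindent\textbf{Proof of Lemma \ref{L1}.}
$(i)$ For $m\in\mathcal M_a$, integration by parts gives
\[
[m,Y]:=m(a)Y(a)+\int_a^{\bs}mY'\,d\sigma=\int_{(a,\bs]}Y\,d(-m),
\]
which is nonnegative on admissible paths. By Fubini's theorem,
\begin{equation}\label{fub}
e^{-\lambda a}j_{a,f}=e^{-\lambda a}z(a)\kappa(a)+\int_a^{\bs}e^{-\lambda\sigma}\big[zw-c_1(\sigma,w)\big]d\sigma .
\end{equation}
Adding $[m,Y]$ replaces $z$ by $\zeta$ on the right. Hence every admissible path satisfies
\begin{equation}\label{dual}
e^{-\lambda a}j_{a,f}\le e^{-\lambda a}\zeta(a)\kappa(a)+\int_a^{\bs}e^{-\lambda\sigma}c_1^*(\sigma,\zeta)\,d\sigma .
\end{equation}
For an old cohort, let $D(m)$ be the right-hand side with $\kappa(a)=k$. For a new cohort, replace the first term by $C_0^*(\zeta(0))$. In both cases $D(m)$ bounds $e^{-\lambda a}$ times the objective, with equality exactly when $m$ is a multiplier. So a path with a multiplier is optimal. Applying \eqref{dual} to other initial stocks gives the supergradient property. Strict convexity of the costs gives uniqueness of the solution.

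It remains to construct a path with a multiplier. Let $\bar m=\sup_{[a,\bs]}\Gamma^+$. The first term of $D$ is nondecreasing in $m(a)$. The derivative of the integrand with respect to the value of $m$ is $\psi(\sigma,m)$, which is nonnegative for $m\ge\bar m$. Therefore $D(\min\{m,\bar m\})\le D(m)$. By Helly's theorem, some minimizing sequence bounded by $\bar m$ converges pointwise. The right-continuous version $m$ of the limit minimizes $D$ on $\mathcal M_a$.

Define $w=\phi(\sigma,\zeta)$, and $\kappa(0)=\phi_0(\zeta(0))$ for a new cohort. The derivative of $D$ at $m$ in a direction $n$ is $[n,Y]$. The directions $n=\one_{[a,r)}$ give $Y(r)\ge0$, and the directions $n=\pm m$ give $[m,Y]=0$. So the path is admissible and $m$ is its multiplier. The bounds follow from $|z|\le\|f\|_1$ and Assumptions \ref{A1}.

$(ii)$ Consider the paths $\min\{\kappa,\tilde\kappa\}$ and $\max\{\kappa,\tilde\kappa\}$. They are admissible for the first and the second problem respectively. At a.e.\ age their controls are $w$ and $\tilde w$ in some order, and their initial stocks are $\kappa(a)$ and $\tilde\kappa(a)$ in some order. So total costs are unchanged, while total rental income increases by $(\tilde f-f)(\kappa-\tilde\kappa)^+\ge0$. Both new paths are therefore optimal, and uniqueness gives $\kappa\le\tilde\kappa$.

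If $f=\tilde f$, put $e(\sigma)=e^{-\mu(\sigma-a)}(\tilde k-k)$. The same argument applies to $\max\{\kappa,\tilde\kappa-e\}$ and $\min\{\kappa+e,\tilde\kappa\}$, whose sum is $\kappa+\tilde\kappa$. It gives $\tilde\kappa\le\kappa+e$.

$(iii)$ Let $(a_n,k_n,f_n)\to(a,k,f)$, with multipliers $m_n$ bounded as in $(i)$. Along a subsequence, $m_n$ converges a.e.\ to some $m\in\mathcal M_a$ with $m(a)\le\liminf m_n(a_n)$. Also $z_n\to z$ uniformly. Hence $w_n\to w=\phi(\sigma,\zeta)$ boundedly a.e., and the limit path is admissible. From $[m_n,Y_n]=0$ we get $[m,Y]\le0$, so $m$ is a multiplier. By uniqueness of the solution, the whole sequence $w_n$ converges.

For a new cohort, \eqref{fub} shows that $f$ enters only through a linear functional of $(\kappa(0),w)$ of norm at most $N\|f\|_1$. The rest of the objective is strongly concave and the feasible set is fixed. So the maximizer is Lipschitz in $f$. \hfill$\Box$

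\medskip\noindent\textbf{Proof of Lemma \ref{L2}.}
$(i)$ Since $\phi(\sigma,\cdot)$ is strictly increasing, $w$ determines $m$ a.e., and hence everywhere by right-continuity. Since $Y'=\psi(\sigma,m(\sigma))\le\psi(\sigma,m(a))$, the number $m(a)$ belongs to the set in \eqref{prem} with $k=\kappa(a)$.

Let $0\le\theta<m(a)$, and let $r>a$ be the first age with $m(r)\le\theta$. Then $r$ lies in the support of $dm$, so $Y(r)=0$. On $[a,r)$ we have $\psi(\sigma,\theta)<Y'$ a.e. Thus $Y(a)+\int_a^r\psi(\sigma,\theta)\,d\sigma<0$, and $\theta$ is not in the set.

$(ii)$ Monotonicity in $k$ is clear from \eqref{prem}. The function $\Gamma$ is continuous, so if $\theta<\Gamma(a)$ then $\psi(\cdot,\theta)<0$ just after $a$. Hence $\mm(a,0,f)\ge\Gamma(a)$, that is, $Z(a,0,f)\ge q(a)$. If $\varepsilon=\|f-\tilde f\|_1$, then $|z-\tilde z|\le\varepsilon$ and $\tilde\psi(\sigma,\theta+\varepsilon)\ge\psi(\sigma,\theta)$. By symmetry the two premia differ by at most $\varepsilon$.

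$(iii)$ We have
\begin{equation}\label{Gam}
\Gamma(\sigma)=e^{-\nu\sigma}q(\sigma)-\int_\sigma^{\bs}e^{-\nu r}f(r)\,dr,
\end{equation}
so $\Gamma$ is Lipschitz with a constant $G=N_\rho$. Let $k<\tilde k$, and put
\[
\tilde m=\mm(a,\tilde k,f),\qquad d=\mm(a,k,f)-\tilde m,\qquad\tau=\bs-a .
\]
We may assume $d>0$. Set $\theta=\tilde m+d/2$, and let $r$ minimize $e^{\mu a}k+\int_a^r\psi(\sigma,\theta)\,d\sigma$ over $[a,\bs]$. The minimum is negative, so $r>a$. Moreover $\Gamma(r)\ge\theta$, since otherwise $\psi(\cdot,\theta)$ would be positive just before $r$.

Let $r'=\min\{r+d/(4G),\bs\}$. On $[a,r]$ we have $\psi(\sigma,\tilde m)\le\psi(\sigma,\theta)-d/(2L)$. On $[r,r']$ we have $\Gamma\ge\tilde m+d/4$, and so $\psi(\sigma,\tilde m)\le-d/(4L)$. Therefore
\[
0\le e^{\mu a}\tilde k+\int_a^{r'}\psi(\sigma,\tilde m)\,d\sigma\le e^{\mu a}\delta-\frac d{4L}(r'-a).
\]
Since $r'-a\ge\min\{d/(4G),\tau\}$, either $d\le N_\rho\sqrt\delta$ or $d\le N\delta/\tau$. In addition, $d\le\sup_{[a,\bs]}\Gamma^+\le q(\bs)^++G\tau$. The claim follows because $\min\{\delta/\tau,\tau\}\le\sqrt\delta$. \hfill$\Box$

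\section{Proofs of Section \ref{S4}}

Let $(\cdot,\cdot)_\lambda$ and $|\cdot|_\lambda$ be the inner product and norm of $L^2((0,\infty),e^{-\lambda t}dt)$. By \eqref{est}, $Q$ is a continuous affine function of $u$ with values in this space.

For a continuous $p$ with $|p|_\lambda<\infty$, let $I_p(x,u)$ be the payoff with $R(Q(t))$ replaced by $p(t)Q(t)$. Let $f_b(\sigma)=\alpha(\sigma)p(b+\sigma)$, set equal to zero if $b+\sigma<0$. The costs have integrable affine minorants, so Fubini's theorem gives
\begin{equation}\label{dec}
\begin{split}
I_p(x,u)={}&\int_0^{\bs}j_{a,f_{-a}}(K_{-a},w_{-a})\,da\\
&+\int_0^\infty e^{-\lambda b}\big[j_{0,f_b}(K_b,w_b)-C_0(u_0(b))\big]db .
\end{split}
\end{equation}
Let $u[x,p]$ be the control in which every cohort solves its own problem. It is measurable by Lemma \ref{L1}$(iii)$. It lies in $\mathcal U$ by Lemma \ref{L1}$(i)$, because $\|f_b\|_1\le N\int_{b^+}^{b+\bs}|p|$. By \eqref{dec} it maximizes $I_p(x,\cdot)$. Strong concavity then gives, for all admissible $u$,
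\begin{equation}\label{sc}
I_p(x,u)\le I_p(x,u[x,p])-\frac1{2L}\|u-u[x,p]\|_\lambda^2 .
\end{equation}

\medskip\noindent\textbf{Proof of Theorem \ref{MP}.}
The admissible set is closed and convex, and it contains $0$, which has finite payoff. The functional $I(x,\cdot)$ is upper semicontinuous and strongly concave. So there is a unique optimal control.

Let $u$ be admissible, with output $Q$ and $p=R'(Q)$. For any other output $\tilde Q$,
\begin{equation}\label{tan}
-\frac L2(\tilde Q-Q)^2\le R(\tilde Q)-R(Q)-p\,(\tilde Q-Q)\le0 .
\end{equation}
By the right inequality, $u$ is optimal if it maximizes $I_p(x,\cdot)$. Conversely, let $u$ be optimal and let $\tilde u$ be admissible with finite cost. The left inequality and convexity of the costs give, for $\varepsilon\in(0,1)$,
\[
0\ge I(x,u+\varepsilon(\tilde u-u))-I(x,u)\ge\varepsilon\big(I_p(x,\tilde u)-I_p(x,u)\big)-\frac L2\varepsilon^2|\tilde Q-Q|_\lambda^2 .
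\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $u$ maximizes $I_p(x,\cdot)$. Thus $u$ is optimal if and only if $u=u[x,p]$, and Lemma \ref{L1}$(i)$ completes the proof. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition \ref{LIP}.}
$(i)$ Since $Q\ge0$, all rentals are at most $R'(0)^+\alpha$. By Lemma \ref{L1}$(i)$ and $(ii)$, $K_{-a}\le x(a)+N$ for old cohorts and $K_b\le N$ for new ones. Hence $0\le Q\le N(1+\|x\|_1)$. This bounds $p_x$, and then $u_1$ by Lemma \ref{L1}$(i)$.

$(ii)$ Write $p=p_x$ and $\tilde p=p_{\tilde x}$. Let $\hat u=u[\tilde x,p]$, with trajectory $\hat K$ from $\tilde x$ and output $\hat Q$. New cohorts behave in $\hat K$ as in $K$, and Lemma \ref{L1}$(ii)$ gives $|\hat K_{-a}-K_{-a}|\le|\tilde x(a)-x(a)|$. So
\[
\|\hat K(t)-K(t)\|\le\|\tilde x-x\|,\qquad|\hat Q(t)-Q(t)|\le N\|\tilde x-x\|_1 .
\]
Now add \eqref{sc} for $(\tilde x,p)$ at $\tilde u$ and for $(\tilde x,\tilde p)$ at $\hat u$. Since $R'$ is nonincreasing and $L$-Lipschitz,
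\[
\begin{split}
\frac1L\|\tilde u-\hat u\|_\lambda^2&\le(\tilde p-p,\tilde Q-Q)_\lambda+(\tilde p-p,Q-\hat Q)_\lambda\\
&\le-\frac1L|\tilde p-p|_\lambda^2+|\tilde p-p|_\lambda|Q-\hat Q|_\lambda\le\frac L4|Q-\hat Q|_\lambda^2 .
\end{split}
\]
By \eqref{est}, $\|\tilde K(t)-\hat K(t)\|\le N_T\|\tilde x-x\|_1$ for $t\le T$. Both estimates follow.

$(iii)$ With $p=p_x$, formulas \eqref{tan} and \eqref{dec} give
\[
\begin{split}
W(\tilde x)-W(x)&\le I_p(\tilde x,\tilde u)-I_p(x,u)\\
&\le\int_0^{\bs}\big[v(a,\tilde x(a),f_{x,-a})-v(a,x(a),f_{x,-a})\big]da\le\langle g,\tilde x-x\rangle .
\end{split}
\]
For existence, let $g(a)$ be the right derivative of the concave function $v(a,\cdot,f_{x,-a})$ at $x(a)$. It is measurable in $a$. It is bounded because, by Lemma \ref{L1}$(i)$, these functions have uniformly bounded supergradients at all $k\ge0$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{EQ}.}
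By Lemma \ref{L1}$(ii)$ and $(iii)$, $\langle\alpha,F(\eta)\rangle$ is continuous and nondecreasing in $\eta$. So $\eta-R'(\langle\alpha,F(\eta)\rangle)$ is continuous and increases with slope at least $1$. It has exactly one zero.

At an equilibrium $\bar x$, the marginal revenue is a constant $\eta$. By Theorem \ref{MP}, $\bar x=K(t)=F(\eta)$ for $t>\bs$, and so $\eta=\bar\eta$. Conversely, start from $F(\bar\eta)$ and use at all times the control $(\kappa(0),w)$ of the new cohort with rental $\bar\eta\alpha$. The trajectory is constant and $p\equiv\bar\eta$. The restrictions of that cohort's multiplier serve for the old cohorts, so the control is optimal by Theorem \ref{MP}. \hfill$\Box$

\section{Proofs of Section \ref{S5}}

\noindent\textbf{Proof of Theorem \ref{DIFF}.}
Let $g_x$ be the right-hand side of \eqref{grad}. It is measurable, because the sets $\{\mm\le\theta\}$ are closed. By Lemmas \ref{L1}$(i)$ and \ref{L2}$(i)$ and Proposition \ref{LIP}, it is a bounded supergradient of $W$ at $x$.

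Put $\delta=|x-\tilde x|$ and $q_+=q(\bs)^+$. Lemma \ref{L2}$(ii)$, $(iii)$ and Proposition \ref{LIP}$(i)$, $(ii)$ give
\[
|g_x(a)-g_{\tilde x}(a)|\le N_\rho\Big(\sqrt{\delta(a)}+\min\Big\{q_+,\frac{\delta(a)}{\bs-a}\Big\}+\|\delta\|_1\Big).
\]
The first and third terms have $H$-norm at most $N_\rho\|\delta\|^{1/2}$. For the second, splitting the integral at $\bs-\varepsilon$ gives
\[
\int_0^{\bs}\min\Big\{q_+,\frac{\delta(a)}{\bs-a}\Big\}^2da\le q_+^2\,\varepsilon+\frac{\|\delta\|^2}{\varepsilon^2}\qquad(\varepsilon>0).
\]
If $q_+>0$ and $\delta\ne0$, choose $\varepsilon=(\|\delta\|/q_+)^{2/3}$. This proves \eqref{mod} for $g$. Since
\[
\langle g_{\tilde x},\tilde x-x\rangle\le W(\tilde x)-W(x)\le\langle g_x,\tilde x-x\rangle,
\]
$W$ is differentiable and $W'(x)=g_x$.

Restrictions of multipliers are multipliers, and $p_{K(t)}=p_x(t+\cdot)$. So Lemma \ref{L2}$(i)$ gives $\zeta(t,\cdot)=W'(K(t))$, and the optimal control solves \eqref{CLE}.

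Let $u,\tilde u$ be two admissible solutions of \eqref{CLE} from $x$, and put $e(t)=\|K(t)-\tilde K(t)\|_1$. By Proposition \ref{LIP}$(ii)$ and Lemma \ref{L1}$(iii)$, $|u_0(t)-\tilde u_0(t)|\le Ne(t)$. The function $\phi(\sigma,Z(\sigma,k,f))$ is nonincreasing in $k$ and Lipschitz in $f$. Hence, along a.e.\ cohort,
\[
\frac d{d\sigma}|K_b-\tilde K_b|\le Ne(b+\sigma)\quad\text{a.e.}
\]
Integrating along cohorts and then over ages gives $e(t)\le N\int_0^te$. So $e=0$ and $u=\tilde u$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{MAIN}.}
By \eqref{mod}, the exponent $1/3$ always holds, and $1/2$ holds if $q(\bs)\le0$. The statement on the feedback follows from the others, because $\phi(s,\cdot)$ is uniformly bi-Lipschitz.

\smallskip\emph{Step 1: $q(\bs)>0$.}
If $x$ vanishes near $\bs$, then $W'(x)\ge q$ there by Lemma \ref{L2}$(ii)$. So it suffices to consider $x$ with $W'(x)\ge c_0>0$ near $\bs$. By Proposition \ref{LIP}$(i)$ there is $N_0>0$ such that
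\[
|\psi(\sigma,0)|\le N_0,\qquad|z(\sigma)|\le N_0(\bs-\sigma)
\]
for all cohorts of all optimal trajectories whose initial state has $L^1$-norm at most $\|x\|_1+1$. For small $\varepsilon$ this covers
\[
x_\varepsilon(s)=x(s)+N_0(\bs-s)\one_{(\bs-\varepsilon,\bs)}(s).
\]
By \eqref{prem}, the cohorts of $x_\varepsilon$ older than $\bs-\varepsilon$ have zero premium. So $|W'(x_\varepsilon)|\le N_0\varepsilon$ at those ages, and
\[
\|W'(x_\varepsilon)-W'(x)\|\ge(c_0-N_0\varepsilon)\,\varepsilon^{1/2},\qquad\|x_\varepsilon-x\|=N_0\,\varepsilon^{3/2}/\sqrt3 .
\]
States vanishing near $\bs$ are dense in $H_+$, which proves $(i)$. For small $\varepsilon$ these cohorts also sell, since $\zeta=z<q$. So case $(iii)$ is excluded.

\smallskip\emph{Step 2: $\Gamma\le0$ throughout the life of every cohort of every optimal trajectory.}
Then all multipliers vanish and $u_1\ge0$. Moreover $W'(x)(a)$ is the value $z(a)$ for the rental $f_{x,-a}$. It is Lipschitz in $x$ by Proposition \ref{LIP}$(ii)$. This is case $(iii)$.

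\smallskip\emph{Step 3: the remaining case.}
Now $q(\bs)\le0$. Along some optimal trajectory $K$, with marginal revenue $p$, some cohort $b$ has $\Gamma(\sigma_0)>0$ at an age $\sigma_0\ge\max\{-b,0\}$. Also $\Gamma(\bs)\le0$. We show that capital is sold from some state and that no exponent above $1/2$ holds.

Put $\ell=\Gamma(\sigma_0)/(4\bs)$ and, on $[\sigma_0,\bs]$,
\[
\Xi(\sigma)=\Gamma(\sigma)+\ell\sigma,\qquad\Xi^*(\sigma)=\max_{[\sigma,\bs]}\Xi .
\]
The function $\Xi^*$ is Lipschitz and nonincreasing, with $\Xi^*(\sigma_0)\ge4\ell\bs$ and $\Xi^*(\bs)\le\ell\bs$. It is locally constant where $\Xi<\Xi^*$. Hence $E_0=\{\Xi=\Xi^*\ge2\ell\bs\}$ has positive measure. For $a\in E_0$,
\[
\Gamma(a)\ge\ell\bs,\qquad\Gamma(\sigma)\le\Gamma(a)-\ell(\sigma-a)\quad(\sigma\ge a).
\]

Let $a_0\in(\sigma_0,\bs)$ be a density point of $E_0$. Put $y=K(b+a_0)$ and $E=E_0\cap(a_0-r,a_0+r)$, so that $|E|>0$. For $k\in[0,1]$, let $y^k$ equal $k$ on $E$ and $y$ elsewhere. As $r\to0$, $\|y^k-y\|_1\to0$ uniformly in $k$. We have $p_y=p(b+a_0+\cdot)$, and $p$ is uniformly continuous on bounded intervals. By Proposition \ref{LIP}$(ii)$ we can therefore fix $r$ so small that
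\[
|f_{y^k,-a}(\sigma)-\alpha(\sigma)p(b+\sigma)|\le\ell/2\qquad(a\in E,\ k\in[0,1],\ \text{a.e. }\sigma\in[a,\bs]).
\]
Let $\tilde\Gamma$ and $\tilde\psi$ correspond to the rental $f_{y^k,-a}$. By \eqref{Gam}, $\tilde\Gamma-\Gamma$ is $(\ell/2)$-Lipschitz on $[a,\bs]$ and vanishes at $\bs$. So
\[
\tilde\Gamma(a)\ge\ell\bs/2,\qquad\tilde\Gamma(\sigma)\le\tilde\Gamma(a)-\tfrac\ell2(\sigma-a)\quad(\sigma\ge a).
\]

Let $k>0$ be so small that $d=\sqrt{\ell k/\Lambda}\le\ell\bs/2$, and put $\theta=\tilde\Gamma(a)-d\ge0$. For every $r'\in[a,\bs]$,
\[
\int_a^{r'}\tilde\psi(\sigma,\theta)\,d\sigma\ge-\Lambda\int_a^\infty\big(d-\tfrac\ell2(\sigma-a)\big)^+d\sigma=-\frac{\Lambda d^2}\ell=-k .
\]
By \eqref{prem}, $\mm(a,k,f_{y^k,-a})\le\tilde\Gamma(a)-d$. These cohorts therefore start by selling, and $W'(y^k)\le q-d$ on $E$. On the other hand, $W'(y^0)\ge q$ on $E$ by Lemma \ref{L2}$(ii)$. Thus
\[
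\|W'(y^k)-W'(y^0)\|\ge\sqrt{\ell k/\Lambda}\;|E|^{1/2},\qquad\|y^k-y^0\|=k\,|E|^{1/2}.
\]
Letting $k\to0$ proves $(ii)$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary \ref{COR}.}
$(i)$ Let $g$ be a supergradient at $x$. Differentiating along directions in $H_+$ gives $g\ge W'(x)$. Near $\bs$ we have $W'(x)\ge q\ge q(\bs)/2$, whereas functions in $V$ are continuous and vanish at $\bs$.

$(ii)$ Suppose that the relaxed optimal trajectory from $x$ is nonnegative. Then it is also the constrained one. As in the proof of Theorem \ref{MP}, its control $u_1$ maximizes $I_{p_x}$ without constraint. By \eqref{fub}, $w_b=\phi(\sigma,z)$ for a.e.\ cohort, so the multipliers vanish. Hence
\[
W'(x)(a)=\int_a^{\bs}e^{-\nu(\sigma-a)}f_{x,-a}(\sigma)\,d\sigma\quad\text{a.e.}
\]
By \eqref{mod} and Proposition \ref{LIP}$(ii)$, this identity defines a closed subset of $H_+$. Its right-hand side tends to $0$ as $a\to\bs$. So the subset contains no state vanishing near $\bs$, and such states are dense. \hfill$\Box$

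\medskip\noindent\textbf{Proof of Proposition \ref{KINK}.}
The states with $x(a)=M\int_a^{\bs}e^{\mu(\sigma-a)}d\sigma$ for all $a$ near $\bs$ are dense in $H_+$. Fix one. For a cohort of such an age, the control $w\equiv-M$ is admissible and exhausts the stock exactly at $\bs$.

By Proposition \ref{LIP}$(i)$, $|z(\sigma)|\le N_x(\bs-\sigma)$. So there are $\varepsilon,\theta>0$ such that $z+e^{\nu\sigma}\theta\le q-2\beta M$ throughout the life of every cohort of initial age $a>\bs-\varepsilon$, and $x$ has the above form at those ages. Now $\phi(\sigma,\zeta)=-M$ whenever $\zeta\le q(\sigma)-2\beta M$. Therefore both $m=0$ and $m=\theta\one_{[a,\bs)}$ are multipliers.

By Proposition \ref{LIP}$(iii)$, $W$ has two supergradients at $x$ that differ by $\theta e^{\nu a}$ on $(\bs-\varepsilon,\bs)$. They have different inner products with $\xi=x\one_{(\bs-\varepsilon,\bs)}$. So $t\mapsto W(x+t\xi)$ has two distinct supporting slopes at $0$. \hfill$\Box$

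\medskip
In the last two proofs, $E_n^\vartheta$ is the set obtained by dividing $(0,\bs)$ into $n$ equal intervals and keeping the first fraction $\vartheta$ of each. Its indicator converges to $\vartheta$ weakly$^*$ in $L^\infty$.

\medskip\noindent\textbf{Proof of Theorem \ref{WEAK}.}
Since $W$ has a supergradient at $x$, it is weakly sequentially upper semicontinuous there. If $u$ is admissible at $0$, it is admissible at every state of $H_+$. Let $x_n\rightharpoonup x$. Under the control $u$, the outputs from $x_n$ converge boundedly to the output from $x$ on $[0,\bs]$, and they coincide with it afterwards. So $W(x_n)\ge I(x_n,u)\to W(x)$, which proves continuity.

For the converse, define
\[
S_u(a)=\max_{r\in[a,\bs]}\Big(-\int_a^re^{\mu\sigma}w_{-a}(\sigma)\,d\sigma\Big)\ge0 .
\]
Then $\|S_u-S_{\tilde u}\|_1\le N\|u-\tilde u\|_\lambda$, and $u$ is admissible at $0$ exactly when $S_u=0$ a.e. Let $E_n=E_n^{1/2}$ and $x_n=2x\one_{E_n}$, with optimal controls $u^n$. Then $x_n\to x$ weakly in $H$ and strongly in $V'$. By strong convexity of the costs and upper semicontinuity,
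\[
\tfrac12W(x)+\tfrac12W(x_n)+\tfrac1{8L}\|u^n-u\|_\lambda^2\le W\big(\tfrac12(x+x_n)\big)\le W(x)+o(1).
\]
So $W(x_n)\to W(x)$ implies $u^n\to u$. Outside $E_n$ the cohorts of $x_n$ are empty, which forces $S_{u^n}=0$ there. Hence
\[
\tfrac12\|S_u\|_1=\lim_n\int_{(0,\bs)\setminus E_n}S_u\le\lim_nN\|u-u^n\|_\lambda=0 .
\]
Thus, if $u$ is not admissible at $0$, then $W(x_n)\not\to W(x)$.

Finally, let costs be smooth and $q(\bs)>0$. For all $a$ close to $\bs$, cohort $-a$ has $\Gamma>0$ on $[a,\bs]$. Suppose that $x(a)>0$ and $S_u(a)=0$ for an optimal cohort of this kind. Its stock is then always positive, so its multiplier is zero. This gives $w_{-a}<0$, contradicting $S_u(a)=0$. So $S_u>0$ a.e.\ on $\{x>0\}$ near $\bs$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{UNST}.}
By hypothesis, the continuous function $\bar Y(s)=e^{\mu s}\bar x(s)$ is not nondecreasing. So there are $h,\delta>0$ and an open interval $J\subset(0,\bs-h)$ with $\bar Y(a+h)\le\bar Y(a)-\delta$ on $J$. Fix $\varphi\in C_c^1(J)$ with $\varphi\ge0$ and $\int\varphi=1$.

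For $\vartheta\in(0,1)$, put $x_n=\vartheta^{-1}\bar x\,\one_{E_n^\vartheta}$. This sequence is bounded in $H$ and converges to $\bar x$ weakly in $H$, hence in $V'$. For large $n$ we have $\|x_n\|_1\le\|\bar x\|_1+1$. By Proposition \ref{LIP}$(i)$, the optimal controls then satisfy $e^{\mu\bs}|u_1^n|\le N_0$, with $N_0$ independent of $n$ and $\vartheta$. Cohorts outside $E_n^\vartheta$ start empty and stay nonnegative. Therefore
\[
e^{\mu(a+h)}K_n(h,a+h)-e^{\mu a}x_n(a)\ge-N_0h\,\one_{E_n^\vartheta}(a)\qquad\text{for a.e. }a\in J .
\]
Integrating against $\varphi$ gives
\[
\liminf_n\int_J\varphi(a)\,e^{\mu(a+h)}\big[K_n(h,a+h)-\bar x(a+h)\big]da\ge\delta-N_0h\vartheta .
\]
Choose $\vartheta$ with $N_0h\vartheta\le\delta/2$. The function $s\mapsto e^{\mu s}\varphi(s-h)$ belongs to $V$. So $|K_n(h)-\bar x|_{V'}$ is bounded away from zero for large $n$.

Finally, let costs be smooth, $q(\bs)>0$ and $\bar x\ne0$. If no capital were sold, $\bar Y$ would be nondecreasing, and so $\bar Y(\bs)>0$. The multiplier would then vanish near $\bs$, where $\Gamma>0$. This gives negative investment at those ages, a contradiction. \hfill$\Box$

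\begin{thebibliography}{99}

\bibitem{BBBB} R.E. Barlow, D.J. Bartholomew, J.M. Bremner, H.D. Brunk, \emph{Statistical Inference under Order Restrictions}, Wiley, 1972.

\bibitem{BG1} E. Barucci, F. Gozzi, Investment in a vintage capital model, \emph{Research in Economics} 52 (1998).

\bibitem{BG2} E. Barucci, F. Gozzi, Technology adoption and accumulation in a vintage-capital model, \emph{Journal of Economics} 74 (2001).

\bibitem{CFG} A. Calvia, S. Federico, F. Gozzi, State constrained control problems in Banach lattices and applications, \emph{SIAM J. Control Optim.} 59 (2021).

\bibitem{CCC} P. Cannarsa, R. Capuani, P. Cardaliaguet, Mean field games with state constraints: from mild to pointwise solutions of the PDE system, \emph{Calc. Var. Partial Differential Equations} 60 (2021).

\bibitem{CD} P. Cannarsa, G. Di Blasio, A direct approach to infinite dimensional Hamilton--Jacobi equations and applications to convex control with state constraints, \emph{Differential Integral Equations} 8 (1995).

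\bibitem{survey} G. Fabbri, S. Faggian, S. Federico, F. Gozzi, Optimal control in infinite dimensional spaces and economic modeling: state of the art and perspectives, arXiv:2509.19909 (2025).

\bibitem{Fa07} S. Faggian, Equilibrium points for optimal investment with vintage capital, arXiv:0712.0025 (2007).

\bibitem{Fa08} S. Faggian, Hamilton--Jacobi equations arising from boundary control problems with state constraints, \emph{SIAM J. Control Optim.} 47 (2008).

\bibitem{FG} S. Faggian, F. Gozzi, Optimal investment models with vintage capital: dynamic programming approach, \emph{J. Math. Econom.} 46 (2010).

\bibitem{FGK} S. Faggian, F. Gozzi, P.M. Kort, Optimal investment with vintage capital: equilibrium distributions, arXiv:1905.01222 (2019). Statement numbers refer to this version.

\bibitem{FHKV} G. Feichtinger, R.F. Hartl, P.M. Kort, V.M. Veliov, Anticipation effects of technological progress on capital accumulation: a vintage capital approach, \emph{J. Econom. Theory} 126 (2006).

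\bibitem{LP} R.E. Lucas, E.C. Prescott, Investment under uncertainty, \emph{Econometrica} 39 (1971).

\bibitem{MH} F. Modigliani, F.E. Hohn, Production planning over time and the nature of the expectation and planning horizon, \emph{Econometrica} 23 (1955).

\bibitem{RS} J.P. Rinc\'on-Zapatero, M.S. Santos, Differentiability of the value function in continuous-time economic models, \emph{J. Math. Anal. Appl.} 394 (2012).

\bibitem{To} D.M. Topkis, Minimizing a submodular function on a lattice, \emph{Operations Research} 26 (1978).

\end{thebibliography}
\end{document}
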